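# Ad auctions and cascade model: the limits of sorting and a deterministic truthful approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sponsored search auctions with $K$ slots in the cascade model with both ad and position externalities, where the value per click is each advertiser's only private information. Farina and Gatti obtained a deterministic truthful mechanism by optimizing over the allocations that respect a fixed order of the ads. They proved an approximation ratio of $1/2$ when all position continuation factors are equal, and conjectured the same ratio in general. We prove it whenever these factors are non-increasing, and we show that the general conjecture is false: the worst-case ratio is $\Theta(1/\log K)$. We then give, for every fixed $\varepsilon>0$, a deterministic, dominant-strategy truthful, polynomial-time mechanism with ratio $1-\varepsilon$, for arbitrary position factors and arbitrary non-negative bids. The degree of its running time grows very quickly as $\varepsilon$ decreases.

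## Introduction

In a Sponsored Search Auction (SSA), advertisers compete for an ordered list of slots, and the attention an ad receives depends on its position and on the ads above it. The *ad/position-dependent cascade* (APDC) model captures both effects. Two questions about it concern us here: how much welfare is lost by fixing the order of the ads before seeing the bids, and how much welfare a deterministic truthful mechanism can guarantee in polynomial time.

Without position effects, an optimal allocation can be computed efficiently and the VCG mechanism applies (Aggarwal et al. 2008; Kempe and Mahdian 2008). With position effects, Kempe and Mahdian (2008) gave a ratio arbitrarily close to $1/4$ and a quasi-polynomial approximation scheme. Gatti and Rocco (2013) also obtain the ratio $(1-\varepsilon)/4$, with a mechanism that Jiang, Gao, and Cai (2026) list as truthful in expectation.

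The closest work is that of Farina and Gatti (2016; journal version 2017). Their algorithm SORTED-ADS finds the best allocation that respects a given order of the ads, and it leads to a deterministic truthful mechanism. Their theorem gives ratio $1/2$ for every order when the position continuation factors are all equal. The 2016 paper leaves arbitrary factors as a conjecture. To our knowledge, no deterministic truthful polynomial-time mechanism with a constant ratio has been published for the general APDC model.

Related guarantees are known in neighboring models. Jain and Wilkens (2012) prove a fixed-order bound of $1/2$ for cascade pricing. For the pair-specific model of Balseiro et al. (2025), Jiang, Gao, and Cai (2026) and Liu et al. (2026) obtain ratio $1/2$ with mechanisms that omit ads at random and are truthful in expectation. A recent approximation scheme for a related display problem is truthful for each choice of a shift parameter, and uses a prior to fix that choice (*Who Pays and Who Ranks?* 2026).

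**Original contributions.** Our main result (Theorem 4) improves the mechanism of Farina and Gatti in both ratio and scope. For every fixed $\varepsilon>0$ and arbitrary position factors, we give a deterministic truthful polynomial-time mechanism with ratio $1-\varepsilon$. It needs no prior and no bound on the bids, it leaves no gaps between displayed ads, and its only optimization subroutine is bipartite matching. We also settle their conjecture. The ratio $1/2$ holds for every order when the position factors are non-increasing (Theorem 1). For arbitrary factors the worst-case ratio is $\Theta(1/\log K)$ (Theorem 2), and trying polynomially many bid-independent orders does not restore a constant (Theorem 3).

## Problem formulation

We follow the notation of Farina and Gatti (2016). An instance consists of:

- ads $\mathcal A=\{1,\dots,N\}$, each owned by a different agent, and slots $1,\dots,K$, with $K\le N$;
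- for each ad $a$, a public *quality* $q_a\in[0,1]$ and a public *continuation probability* $c_a\in[0,1]$;
- for each ad $a$, a private value per click $v_a\ge0$ and a report $\hat v_a\ge0$; we write $\bar v_a=q_av_a$;
- for each slot $s$, a public position continuation factor (*factorized prominence*) $\lambda_s\in[0,1]$, with $\lambda_K=0$; we write $\Lambda_s=\prod_{t<s}\lambda_t$.

An *allocation* is a sequence $\theta=(a_1,\dots,a_n)$ of $n\le K$ distinct ads, shown in slots $1,\dots,n$. The *visibility* of an allocated ad is
$$x_\theta(a_s)=\Lambda_s\prod_{t<s}c_{a_t},$$
and all other ads have visibility $0$. The click-through rate of $a$ is $\mathrm{CTR}_\theta(a)=q_ax_\theta(a)$, and its *contribution* is $\bar v_ax_\theta(a)$. The social welfare $\mathrm{SW}(\theta)$ is the sum of the contributions, and $\mathrm{OPT}$ is its maximum. In statements about running time, inputs are rationals written in binary.

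A mechanism consists of an allocation function $f$ and payments $p_a$. The utility of agent $a$ is $v_a\mathrm{CTR}_{f(\hat{\mathbf v})}(a)-p_a(\hat{\mathbf v})$.

**Definition 1.** A mechanism is *dominant strategy incentive compatible* (DSIC) if a truthful report maximizes each agent's utility whatever the others report. It is *individually rational* (IR) if truthful agents have non-negative utility, and *weakly budget balanced* (WBB) if the total payment is non-negative.

We use the following standard fact (Myerson 1981; Archer and Tardos 2001). Fix the other reports, and let $y_a(z)$ be the click-through rate of $a$ when it reports $z$. If every such function $y_a$ is non-decreasing, we call $f$ *monotone*. In that case the payments
$$p_a=\hat v_a\,y_a(\hat v_a)-\int_0^{\hat v_a}y_a(z)\,dz\tag{1}$$
make the mechanism DSIC, IR and WBB.

**Definition 2.** For a total order $\prec$ on the ads, $\mathrm{OPT}_\prec$ is the largest welfare of an allocation with $a_1\prec\dots\prec a_n$.

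SORTED-ADS computes an allocation of welfare $\mathrm{OPT}_\prec$ with $O(NK)$ arithmetic operations. If $\prec$ is independent of the reports, VCG-like payments make it truthful (Farina and Gatti 2016).

## Inefficiency of SORTED-ADS

### Non-increasing factors

**Theorem 1.** *If $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_K$, then $\mathrm{OPT}_\prec\ge\frac12\mathrm{OPT}$ for every order $\prec$. The constant $1/2$ is tight.*

The hypothesis covers the factors $1.0,\,0.71,\,0.56,\dots$ used in the experiments of Farina and Gatti, to which their theorem does not apply. It says that the user's attention span has an increasing failure rate. This condition has been used before in product ranking (Chen, Li, and Yang 2020) and in prophet inequalities (Alijani et al. 2020).

### Arbitrary factors

**Theorem 2.** *For every instance and every order $\prec$,*
$$\mathrm{OPT}_\prec\ge\frac{\mathrm{OPT}}{2(1+\lfloor\log_2K\rfloor)}.$$
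*Conversely, for $N=K$ and every order $\prec$, there is an instance with*
$$\frac{\mathrm{OPT}_\prec}{\mathrm{OPT}}\le\frac{\pi}{1+\frac12+\dots+\frac1K}.$$
*This bound is smaller than $1/2$ for $K\ge301$.*

Farina and Gatti also propose running SORTED-ADS on several orders and keeping the best outcome. This does not give a constant worst-case ratio either.

**Theorem 3.** *Let $N=K$ be sufficiently large, let $q_a=c_a=1$ for all $a$, and let $\Lambda_s=1/\sqrt s$. For every set of at most $2^{K^{1/3}}$ orders, there are values for which every order $\prec$ in the set has $\mathrm{OPT}_\prec/\mathrm{OPT}=O(1/\sqrt{\log K})$.*

The three theorems are proved in the Appendix. The last two show that a constant ratio for arbitrary factors requires a different range of allocations.

## Algorithms

### MATCHED-ADS algorithm

**Theorem 4.** *For every fixed $\varepsilon\in(0,1)$ there is a deterministic DSIC, IR and WBB mechanism for the APDC model, with arbitrary public parameters and arbitrary non-negative values, whose welfare at truthful reports is at least $(1-\varepsilon)\mathrm{OPT}$. Its allocation and payments are computable in time polynomial in the input length.*

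The mechanism maximizes a rounded welfare exactly, over a range that is independent of the reports. Exact optimization over a structured range with consistent tie-breaking also underlies the deterministic truthful schemes for related machines (Christodoulou and Kovács 2009; Epstein, Levin, and van Stee 2012).

The difficulty here is that agents care about their true visibilities. If we rounded the continuation probabilities, a higher bid could raise an ad's estimated visibility while lowering the true one. We therefore round the true visibility, and we admit only allocations in which the rounded value can be certified. Different ads use different rounding grids, so a slot that cannot be certified for one ad can be given to another.

**Rounding.** Let $m=\lceil11/\varepsilon\rceil\ge12$ and $\beta=1-1/m^2$. The *weight* of ad $a$ is $w_a=1-c_a$. Number the ads so that $w_1\le\dots\le w_N$, breaking ties independently of the reports. "Heavier" always means "of larger index".

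Split the ads into *groups* $\{1,\dots,m\},\{m+1,\dots,2m\},\dots$; only the last group can be incomplete. The *color* of $a$ is $a\bmod m$. The *thresholds* of $a$ are the numbers $\beta^j$ with $j\in\mathbb Z$ and $j\equiv a\pmod m$. Let $\varphi_a(x)$ be the largest threshold of $a$ not exceeding $x$, with $\varphi_a(0)=0$. The function $\varphi_a$ is non-decreasing, and $\beta^m\ge1-1/m$ gives
$$(1-1/m)\,x\le\varphi_a(x)\le x.\tag{2}$$
The *rounded welfare* of $\theta$ is
$$\mathrm{RW}(\theta)=\sum_a q_a\hat v_a\,\varphi_a(x_\theta(a)).$$

**Definition 3.** A *template* is a sequence of $n\le K$ intervals $[\ell_s,r_s]\subseteq[0,1]$. For each of its slots let
$$\underline x_s=\Lambda_s\prod_{t<s}(1-r_t),\qquad \overline x_s=\Lambda_s\prod_{t<s}(1-\ell_t).$$
The *window* of slot $s$ is $(\underline x_s,\overline x_s]$. Ad $a$ *fits* slot $s$ if $w_a\in[\ell_s,r_s]$ and the window contains no threshold of $a$. An allocation *fits* the template if it has $n$ ads and each ad fits its slot.

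If $\theta=(a_1,\dots,a_n)$ fits a template, then $\underline x_s\le x_\theta(a_s)\le\overline x_s$ for all $s$, and therefore
$$\mathrm{RW}(\theta)=\sum_{s=1}^n q_{a_s}\hat v_{a_s}\,\varphi_{a_s}(\underline x_s).\tag{3}$$
Maximizing RW over the allocations that fit one template is thus a bipartite matching problem.

**The family of templates.** Let $k=4m$ and $h_0=2m^2$, and define
$$Q_i=8m^3h_i^2,\qquad B_i=Q_i^4,\qquad h_{i+1}=2m^2B_i,\qquad \Gamma=h_{m^2}.$$
These constants depend only on $\varepsilon$.

Let $T_0=1$ and $T_{j+1}=T_j+\lfloor T_j/k\rfloor+1$. The *cells* of $\{1,\dots,n\}$ are its non-empty intersections with the intervals $[T_j,T_{j+1})$. We have $T_j\ge(1+1/k)^j$, and every position in the cell starting at $T_j$ is at most $(1+1/k)T_j$.

**Definition 4.** A *staircase* is a sequence of intervals obtained as follows.

1. Choose a length $n\le K$, a number $u\in\{w_1,\dots,w_N\}$, and positive integers $B,Q\le\Gamma$.
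2. Give each cell of $\{1,\dots,n\}$ a *scale* $\sigma\in\{u2^{-e}:e=0,\dots,\lceil\log_2K\rceil\}$, non-increasing from cell to cell.
3. Cut each cell, of size $n'$ say, into consecutive *pieces* of $\lceil n'/B\rceil$ positions, the last possibly shorter. Give all positions of a piece the same interval, with endpoints in $\{0,\sigma/B,2\sigma/B,\dots,\sigma\}$.
4. Choose a set of residues modulo $Q$, possibly empty, and remove the positions with these residues.

The family $\mathcal T$ consists of the templates that are concatenations of at most $\Gamma$ segments, each either a staircase or a single *point interval* $[w_a,w_a]$. The range $\mathcal R$ consists of the allocations that fit some template in $\mathcal T$. Neither depends on the reports.

> **Algorithm 1** MATCHED-ADS
>
> 1. **for each** template in $\mathcal T$ **do**
> 2. &emsp; Join each slot $s$ to every ad $a$ that fits it, with profit $q_a\hat v_a\varphi_a(\underline x_s)$.
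> 3. &emsp; If some matching covers all the slots, record the lexicographically first such matching of maximum profit.
> 4. **return** the lexicographically first recorded allocation of maximum profit.

By (3), the algorithm returns the lexicographically first maximizer of RW in $\mathcal R$.

### Economic and theoretical properties

The following lemmas are proved in the Appendix.

**Lemma 1.** *MATCHED-ADS is monotone.*

**Lemma 2.** *For fixed $\varepsilon$, its allocation and the payments (1) are computable in polynomial time.*

**Lemma 3.** *At truthful reports, some $\theta\in\mathcal R$ has $\mathrm{RW}(\theta)\ge(1-11/m)\mathrm{OPT}$.*

By (2), $\mathrm{SW}\ge\mathrm{RW}$ at truthful reports. Since $11/m\le\varepsilon$, the three lemmas prove Theorem 4.

## Conclusions and future work

Every fixed order of the ads retains half of the optimal welfare when the position factors are non-increasing. For arbitrary factors, the worst-case fraction is $\Theta(1/\log K)$. This loss is not forced by truthfulness, since MATCHED-ADS achieves any fixed ratio below $1$ deterministically and in polynomial time.

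Our bound on the degree of that polynomial is $2^{2^{O(1/\varepsilon^2)}}$. The scheme is therefore not meant for real-time use, and we report no experiments. It would be interesting to make the degree independent of $\varepsilon$, and to find the leading constant in Theorem 2.

# Appendix

## Inefficiency of SORTED-ADS

### Non-increasing factors

*Proof of Theorem 1.* We split each value into a threshold part and an excess, as in the prophet inequality of Samuel-Cahn (1984). The additional ingredient is a rearrangement of the position factors.

For an allocation $\theta=(b_1,\dots,b_n)$, write $y_t=x_\theta(b_t)$ and $y_{n+1}=y_nc_{b_n}\lambda_n$. Telescoping gives
$$\sum_{t=1}^n y_t(1-\lambda_tc_{b_t})=1-y_{n+1}.\tag{4}$$

**Upper bound on the optimum.** Let $A=\mathrm{OPT}_\prec$ and fix an optimal allocation $\theta^*$. For each ad $a$ of $\theta^*$, let $\mu_a$ be the factor $\lambda_s$ of its slot in $\theta^*$, and put
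$$e_a=\bar v_a-(1-\mu_ac_a)A.$$
Let $S$ be the set of ads of $\theta^*$ with $e_a>0$. Applying (4) to $\theta^*$ gives
$$\mathrm{OPT}\le A+\sum_{a\in S}e_a.$$
It remains to show that the last sum is at most $A$. We may assume $S\neq\emptyset$.

**Bound on the excess.** Let $\theta=(b_1,\dots,b_n)$ list $S$ in the order $\prec$. By (4),
$$A\ge\mathrm{SW}(\theta)=\sum_ty_te_{b_t}+A(1-y_{n+1})+A\sum_ty_tc_{b_t}(\lambda_t-\mu_{b_t}).$$
The coefficients $y_tc_{b_t}$ are non-negative and non-increasing in $t$. Every partial sum $\sum_{t\le j}(\lambda_t-\mu_{b_t})$ is non-negative, because the $\mu_{b_t}$ are factors of distinct slots and $\lambda_1,\dots,\lambda_j$ are the $j$ largest factors. By summation by parts, the last term in the display is non-negative. Hence
$$\sum_ty_te_{b_t}\le Ay_{n+1}.$$
The left side is positive because $y_1=1$, so $y_{n+1}>0$. Since $y_t\ge y_{n+1}$ for all $t$, we obtain $\sum_{a\in S}e_a\le A$.

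**Tightness.** Take $N=K=2$, $\lambda_1=1$, $\bar v_1=\bar v_2=1$, $c_1=0$, $c_2=1$ and $1\prec2$. Then $\mathrm{OPT}_\prec=1$ and $\mathrm{OPT}=2$. ∎

### Arbitrary factors

*Proof of Theorem 2.* **Guarantee.** For $0\le j\le\lfloor\log_2K\rfloor$, let $S_j$ be the set of ads in slots $2^j,\dots,2^{j+1}-1$ of an optimal allocation. Consider the auxiliary instance with ads $S_j$, with $|S_j|$ slots and with all $\Lambda_s=1$. Let $V_j$ be its optimum. The contribution of $S_j$ to OPT is at most $\Lambda_{2^j}V_j$.

By Theorem 1, some sequence of ads of $S_j$ that respects $\prec$ has auxiliary welfare at least $V_j/2$. It has at most $2^j$ ads, so its welfare in the original instance is at least $\Lambda_{2^j}V_j/2$. Each $S_j$ therefore contributes at most $2\,\mathrm{OPT}_\prec$. Summing over $j$ gives the guarantee.

**Counterexample.** Let $q_a=c_a=1$ for all $a$, and let $\lambda_s=\sqrt{s/(s+1)}$ for $s<K$, so that $\Lambda_s=1/\sqrt s$. Give value $1/\sqrt i$ to the $i$-th ad from the end of $\prec$. Listing the ads by decreasing value gives welfare $\sum_{s\le K}1/s$.

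In an allocation of $n$ ads that respects $\prec$, the ad in slot $s$ has at least $n-s$ successors in $\prec$. The welfare is therefore at most
$$\sum_{s=1}^n\frac1{\sqrt{s(n+1-s)}}\le\int_0^{n+1}\frac{dz}{\sqrt{z(n+1-z)}}=\pi.$$
The inequality holds because the integrand is convex, so its value at $s$ is at most its integral over $[s-\frac12,s+\frac12]$. Finally, $\sum_{s\le301}1/s>\ln301+0.577>2\pi$. ∎

*Proof of Theorem 3.* Let $n_0=\lceil\sqrt K\rceil$, and let $g:\mathcal A\to\{1,\dots,K\}$ be a uniformly random bijection. Consider a set $I$ of $\alpha K$ ads that are consecutive in one of the given orders, and an integer $r\in\{1,\dots,K\}$. With $t=\lceil6\alpha r+n_0\rceil$, the probability that at least $t$ ads of $I$ have $g(a)\le r$ is at most
$$\binom{|I|}{t}\Big(\frac rK\Big)^t\le\Big(\frac{e\alpha r}{t}\Big)^t\le2^{-n_0}.$$
There are at most $2^{K^{1/3}}K^3$ pairs $(I,r)$. For large $K$ we can therefore fix $g$ so that, for all of them,
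$$|\{a\in I:g(a)\le r\}|\le6\alpha r+n_0.\tag{5}$$

Set $v_a=(g(a)+n_0)^{-1/2}$. Then $\mathrm{OPT}\ge\sum_{s\le K}1/(s+n_0)=\Omega(\log K)$.

By (5), for $j\ge2n_0$ the $j$-th largest value in $I$ is at most $\sqrt{12\alpha/j}$. All values are at most $n_0^{-1/2}$. Thus any set of at most $n$ ads of $I$ has total value at most
$$7\sqrt{\alpha n}+\min\{n,2n_0\}/\sqrt{n_0}.$$

Now take an allocation that respects one of the orders. Its ads in slots $2^i,\dots,2^{i+1}-1$ lie in a set of $\alpha_iK$ consecutive ads, and these sets can be chosen disjoint, so $\sum_i\alpha_i\le1$. These slots have $\Lambda_s\le2^{-i/2}$, so they contribute at most
$$7\sqrt{\alpha_i}+2\min\Big\{\sqrt{2^i/n_0},\ \sqrt{n_0/2^i}\Big\}.$$
By Cauchy–Schwarz, the sum over $i$ is at most $7\sqrt{1+\log_2K}+O(1)$. ∎

## MATCHED-ADS algorithm

### Monotonicity and running time

*Proof of Lemma 1.* Fix agent $a$ and the other reports. We may assume $q_a>0$. Let $\theta$ and $\theta'$ be the outputs for reports $z<z'$. Adding the two optimality inequalities gives
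$$(z'-z)\,q_a\big(\varphi_a(x_{\theta'}(a))-\varphi_a(x_\theta(a))\big)\ge0.$$
If this inequality is strict, then $x_{\theta'}(a)>x_\theta(a)$, because $\varphi_a$ is non-decreasing. Otherwise both optimality inequalities are equalities. Both allocations then maximize RW at both reports, and lexicographic tie-breaking forces $\theta=\theta'$. ∎

*Proof of Lemma 2.* **Number of templates.** A staircase has at most $J=O(1+m\log K)$ cells, each with at most $\Gamma$ pieces. The four steps of Definition 4 offer at most
$$KN\Gamma^2,\qquad 2^{J+\lceil\log_2K\rceil+1},\qquad(\Gamma+1)^{2\Gamma J},\qquad2^\Gamma$$
choices, respectively. For fixed $\varepsilon$ these numbers are polynomial in $N$ and $K$. A template has at most $\Gamma$ segments, so $\mathcal T$ can be listed in polynomial time.

**Allocation.** The numbers $\underline x_s$ and $\overline x_s$ have polynomial bit length. When they are positive, their rounded values are thus powers of $\beta$ with polynomially bounded exponents, and can be computed exactly. A lexicographically first optimal matching is found by fixing the slots one at a time, with $O(NK)$ maximum-weight matching computations.

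**Payments.** Fix $a$ and the other reports. For each template, classify the fitting allocations by the slot of $a$, with one more class for those that omit $a$. By (3), the term of $a$ in RW is constant within a class. In each non-empty class, compute the lexicographically first maximizer of the remaining terms.

For every report of $a$, the output is one of these polynomially many candidates. The rounded welfare of each candidate is an affine function of that report. The output is constant between consecutive crossing points of these functions, so the integral in (1) can be evaluated exactly in polynomial time. ∎

### $(1-\varepsilon)$-approximation ratio

This subsection proves Lemma 3. We first turn an optimal allocation into one that has a template with narrow windows. We then delete a few ads to move most windows away from the relevant thresholds. Finally, we replace the ads that still do not fit.

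An allocation with at most $\Gamma$ ads fits its own template of point intervals, since all the windows are empty. In particular $\mathcal R\ne\emptyset$, and we may assume $\mathrm{OPT}>0$.

Whenever we delete ads from an allocation, we close the gaps. This does not lower the visibility of any remaining ad, so a deletion costs at most the contribution of the deleted ads.

**Pruning.** Start from an optimal allocation and apply four operations.

1. If the total weight is at least $m-1$, keep only the shortest prefix of weight at least $m-1$. The continuation probabilities of this prefix have product at most $e^{-(m-1)}\le1/m$, and the discarded suffix is itself an allocation. So the suffix contributed at most $\mathrm{OPT}/m$. (Kempe and Mahdian (2008) use a truncation of this kind.) From now on the total weight is at most $m$.

2. Delete the ads of the color with the least contribution, and call it the *spare color*. This costs at most $\mathrm{OPT}/m$.

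3. The $m^2$ bands $(m/h_{i+1},\,m/h_i]$, for $0\le i<m^2$, are disjoint. Fix $i$ such that the remaining ads with weight in band $i$ have total weight at most $1/m$. Write $h=h_i$, $Q=Q_i$ and $B=B_i$. Call an ad *heavy* if its weight exceeds $m/h$. The allocation has at most $h$ heavy ads, and non-heavy ads have weight at most $1/(2m)$. Delete all heavy ads whose contribution is below $\mathrm{OPT}/(mh)$. This costs at most $\mathrm{OPT}/m$. Call the result $\theta'$.

4. Classify the slots of $\theta'$ by their residue modulo $m$, and delete the ads of the class with the least contribution. Call the result $\theta''$.

Altogether,
$$\sum_{a\in\theta''}\bar v_a\,x_{\theta'}(a)\ge(1-4/m)\mathrm{OPT}.\tag{6}$$
If $\theta''$ has at most $6mB\le\Gamma$ ads, it belongs to $\mathcal R$, and Lemma 3 follows from (2) and (6). Assume from now on that it has more. It then has at least $B$ non-heavy ads.

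**Ballast and phases.** Let $G$ be the group of the $B$-th heaviest non-heavy ad of $\theta''$. The *ballast* consists of the non-heavy ads of $\theta''$ that lie in $G$ or in a heavier group. It has between $B$ and $B+m\le2B$ ads. By the choice of $i$, its total weight is at most
$$\frac1m+2B\cdot\frac m{h_{i+1}}=\frac2m.$$
Let $u$ be the least weight of a ballast ad.

Keep the first $6mB$ ads of $\theta''$ in place, and move the other ballast ads directly behind them, preserving their relative order. These ads form the *head*. The remaining ads form the *body*, and the non-heavy ads of the body are called *light*.

The group of a light ad $a$ comes before $G$. It is therefore complete, and all its weights are at most $u$. Let $w_a^-$ and $w_a^+$ be the least and greatest weight in this group. The weight ranges of different groups have disjoint interiors, and each group has at most $m$ ads. Hence
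$$\sum_{a\text{ light}}(w_a^+-w_a^-)\le mu.\tag{7}$$

The heavy ads divide the body into at most $h+1$ runs of light ads. Cut each run into *phases* by repeatedly taking the longest prefix of weight at most $1/m$. Every phase except the last of its run has weight above $1/(2m)$. So there are at most $h+1+2m^2\le3h$ phases.

**Reordering a phase.** Number the positions of each phase from $1$. Let $\rho(a)$ be the rank of $a$ in its phase, the heaviest ad having rank $1$. Give the ad $a$ in position $t$ the key
$$\kappa(a)=\min\{t,\ k\rho(a)\}.$$
Sort the phase by increasing key. Then sort each of its cells from the heaviest ad to the lightest.

For any $\kappa$, at most $(1+1/k)\kappa$ ads have key at most $\kappa$. The second sort multiplies a position by at most $1+1/k$. So the final position of $a$ satisfies
$$\mathrm{pos}(a)\le(1+1/k)^2\,t\qquad\text{and}\qquad\mathrm{pos}(a)\le2k\rho(a).\tag{8}$$
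Let $\theta_0$ be the allocation obtained by reordering every phase in this way.

**Lemma 4.** *We have $\mathrm{SW}(\theta_0)\ge(1-7/m)\mathrm{OPT}$, and each heavy ad of $\theta_0$ contributes at least $\mathrm{OPT}/(2mh)$.*

*Proof.* We first show that no ad has a later slot in $\theta_0$ than in $\theta'$. This is clear for the head. Consider a body ad with slot $s$ in $\theta'$; then $s>6mB$. Its slot in $\theta''$ is at most $s-\lfloor s/m\rfloor$. After the ballast is moved, its slot is at most
$$s-\frac sm+1+2B\le\Big(1-\frac1{2m}\Big)s.$$
By (8), reordering multiplies this by at most $(1+1/k)^2\le e^{1/(2m)}$. So its slot in $\theta_0$ is at most $s$.

An ad that precedes $a$ in $\theta_0$ but not in $\theta'$ belongs to the ballast or to the phase of $a$. Such ads have total weight at most $3/m$. Hence $x_{\theta_0}(a)\ge(1-3/m)\,x_{\theta'}(a)$ for every $a\in\theta_0$. The two claims follow from (6) and operation 3. ∎

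**The template.** In a phase, let $\omega_\rho$ be the value $w_a^+$ of the ad of rank $\rho$, so that $u\ge\omega_1\ge\omega_2\ge\cdots$. Give the cell starting at position $T$ the smallest scale $\sigma\in\{u2^{-e}:0\le e\le\lceil\log_2K\rceil\}$ with $\sigma\ge\omega_{\lceil T/(2k)\rceil}$. The scales are non-increasing along the phase, and
$$\sigma\le u,\qquad\sigma\le2\omega_{\lceil T/(2k)\rceil}+u/K.\tag{9}$$
By (8), every ad $a$ in this cell has rank at least $\lceil T/(2k)\rceil$, so $w_a^+\le\sigma$.

Cut the cell into pieces as in Definition 4. To a piece with first ad $b$ and last ad $b'$, assign the interval $[w_{b'}^-,w_b^+]$, rounded outward to multiples of $\sigma/B$. (If $\sigma=0$, this is $[0,0]$.) Give every head ad and every heavy ad its point interval.

Call the resulting template $\tau_0$. It has at most $6mB+2B+4h\le\Gamma$ segments, so $\tau_0\in\mathcal T$. The interval of a light ad contains the weight of every ad in its group.

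We also form $Q$ disjoint *classes* of ads, indexed by the residues modulo $Q$. Distribute the ballast so that each class receives at least $B/Q$ ballast ads. Put each light ad $a$ in class $\mathrm{pos}(a)\bmod Q$. The other ads belong to no class.

For a body slot $s$ of $\theta_0$, define
$$U_s=Bu+(\text{total weight of the light ads above slot }s).$$
Here "above" is strict. Note that $Bu\le U_s\le m$.

**Lemma 5.** *For every body slot $s$ of $\theta_0$:*

*(i) the intervals of $\tau_0$ above $s$ have total length at most $U_s/(8Q)$;*

*(ii) in each class, the ads above $s$ have total weight at least $U_s/(2Q)$.*

*Proof.* Call a cell *active* if its first slot is above $s$. Write $\sigma(t)$ for the scale of the cell containing position $t$. We first show that, in each phase,
$$\sum_{t\text{ in active cells}}\sigma(t)\le9k\,U_s.\tag{10}$$
Let the last active cell of the phase start at $T^*$, and put $\rho^*=\lceil T^*/(2k)\rceil$. By (8), the ads of rank less than $\rho^*$ have position less than $T^*$, so they lie above $s$. Using (7) and $\omega_{\rho^*}\le u$, we get
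$$\sum_{\rho\le\rho^*}\omega_\rho\le(U_s-Bu)+mu+u\le U_s.$$
A position $t$ in an active cell starting at $T$ satisfies $t\le2T$. Hence $\lceil t/(4k)\rceil\le\lceil T/(2k)\rceil\le\rho^*$, and (9) gives $\sigma(t)\le2\omega_{\lceil t/(4k)\rceil}+u/K$. Each rank arises from at most $4k$ positions. The sum in (10) is therefore at most $8kU_s+u\le9kU_s$.

(i) Consider a cell with $n'$ positions and scale $\sigma$. If $a$ lies in a piece with first ad $b$ and last ad $b'$, its interval has length at most
$$\frac{2\sigma}B+(w_b^+-w_a^+)+(w_a^+-w_a^-)+(w_a^--w_{b'}^-).$$
The piece has at most $n'/B$ ads other than $b$. The second term thus sums over the piece to at most $(n'/B)(w_b^+-w_{b'}^+)$. Since the cell is sorted, these bounds add up to at most $n'\sigma/B$ over the cell. The same holds for the fourth term. So the intervals of the cell have total length at most $4n'\sigma/B+\sum_a(w_a^+-w_a^-)$, where $a$ ranges over the cell.

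Sum over the active cells of all phases, using (7), (10) and $u\le U_s/B$. The total length above $s$ is at most
$$\frac{3h\cdot36k+m}{B}\,U_s\le\frac{433hm}{Q^4}\,U_s\le\frac{U_s}{8Q},$$
because $Q=8m^3h^2\ge433hm$.

(ii) In a non-increasing sequence of numbers in $[0,\sigma]$ with sum $W$, each residue class of positions modulo $Q$ has sum at least $W/Q-\sigma$. Indeed, pad the sequence with zeros. Each term of the class is at least the average of the $Q$ terms starting at it, and these blocks miss fewer than $Q$ initial terms.

Apply this to the part of each active cell that lies above $s$, and add the ballast, all of which lies above $s$. Each class then has weight at least $U_s/Q-\Sigma$ above $s$, where $\Sigma$ is the sum of the scales of all active cells.

By (10) and the monotonicity of the scales, an active cell starting at $T_j$ has
$$\sigma\le\min\Big\{\frac{U_s}B,\ \frac{9kU_s}{T_j}\Big\}\le3U_s\sqrt{\frac k{BT_j}}=\frac{6\sqrt m\,U_s}{Q^2\sqrt{T_j}}.$$
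Also $\sum_jT_j^{-1/2}\le\sum_j(1+1/k)^{-j/2}\le2(k+1)\le9m$. Since there are at most $3h$ phases and $Q\ge324hm^2$,
$$\Sigma\le\frac{162\,hm^2}{Q^2}\,U_s\le\frac{U_s}{2Q}.\qquad∎$$

**Shifting.** The next step is an averaging argument in the spirit of Hochbaum and Maass (1985). Here the thresholds stay fixed and the allocation is shifted.

Let $M=Q/m=8m^2h^2$. List the $M$ classes with the least contribution in $\theta_0$. Together they contribute at most $\mathrm{OPT}/m$. For $\xi=1,\dots,M$, obtain $\theta_\xi$ from $\theta_0$ by deleting the first $\xi$ listed classes, and obtain $\tau_\xi$ from $\tau_0$ by deleting the corresponding intervals. By step 4 of Definition 4, $\tau_\xi\in\mathcal T$.

Write $x_\xi(a)=x_{\theta_\xi}(a)$. For $a\in\theta_\xi$, let $(\underline x_\xi(a),\overline x_\xi(a)]$ be the window of its slot in $\tau_\xi$. Say that $a$ is *blocked at $\xi$* if this window contains a threshold of $a$. Head ads are never blocked, because their windows are empty.

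Let $a\in\theta_\xi$ be a body ad, and let $s$ be its slot in $\theta_0$. Every interval $[\ell,r]$ of $\tau_0$ of positive length has $r\le u\le1/2$, so $1-\ell\le e^{2(r-\ell)}(1-r)$. By Lemma 5(i),
$$\underline x_\xi(a)\le x_\xi(a)\le\overline x_\xi(a)\le e^{U_s/(4Q)}\,\underline x_\xi(a).\tag{11}$$
Moreover $e^{U_s/(4Q)}\le e^{1/m^2}<1/\beta<2$. Hence **each window contains at most one power of $\beta$**.

Let $Z=4mh$. Call an ad *steady* if it belongs to $\theta_M$ and $x_M(a)\le Zx_0(a)$. The ads of $\theta_M$ that are not steady contribute in $\theta_0$ at most
$$\frac{\mathrm{SW}(\theta_M)}Z\le\frac{\mathrm{OPT}}{4mh}.\tag{12}$$
The heavy ads of $\theta_0$ belong to no class, so they lie in $\theta_M$. By Lemma 4 and (12), they are all steady.

**Lemma 6.** *There is a $\xi\in\{1,\dots,M\}$ at which no heavy ad is blocked, and at which the blocked steady ads have total contribution at most $\mathrm{OPT}/m$ in $\theta_0$.*

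*Proof.* Let $a$ be a steady body ad with slot $s$ in $\theta_0$, and let $\xi<\xi'$. Passing from $\theta_\xi$ to $\theta_{\xi'}$ deletes at least one class. By Lemma 5(ii) and $c_b\le e^{-w_b}$, we have $x_{\xi'}(a)\ge e^{U_s/(2Q)}x_\xi(a)$. Together with (11), this gives
$$\underline x_{\xi'}(a)\ge e^{-U_s/(4Q)}x_{\xi'}(a)\ge e^{U_s/(4Q)}x_\xi(a)\ge\overline x_\xi(a).$$
So the $M$ windows of $a$ are pairwise disjoint.

These windows lie in $[x_0(a)/2,\ 2Zx_0(a)]$. Consecutive thresholds of $a$ have ratio $\beta^{-m}\ge e^{1/m}$, so this interval contains at most $1+m\ln(4Z)\le mZ$ of them. Thus each steady ad is blocked at no more than $mZ$ values of $\xi$.

There are at most $h$ heavy ads, and $M=2hmZ$. So at least $hmZ$ values of $\xi$ block no heavy ad. Summed over these values, the contribution in $\theta_0$ of the blocked steady ads is at most $mZ\cdot\mathrm{OPT}$. For one of the values it is therefore at most $\mathrm{OPT}/h\le\mathrm{OPT}/m$. ∎

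**Replacing the blocked ads.** Fix $\xi$ as in Lemma 6. Every blocked ad of $\theta_\xi$ is light. Consider a group whose blocked ads are $b_1,\dots,b_t$, with $t\ge1$. This group is complete, so it contains an ad $b_0$ of the spare color, and $b_0$ does not occur in $\theta_\xi$. For $j=1,\dots,t$, put $b_{j-1}$ in the slot that $b_j$ occupies in $\theta_\xi$. Ad $b_t$ leaves the allocation. Do this for every group with blocked ads, and call the result $\theta$. Its ads are distinct.

We check that $\theta$ fits $\tau_\xi$. An unblocked ad keeps its slot and fits it. The interval of the slot of $b_j$ contains all the weights of the group, including that of $b_{j-1}$. The window of this slot contains exactly one power of $\beta$, which is a threshold of $b_j$. Since $b_{j-1}$ has a different color, the window contains no threshold of $b_{j-1}$. Thus $\theta\in\mathcal R$.

**Ratio.** Let $a$ be steady and unblocked. Both $x_\theta(a)$ and $x_\xi(a)$ lie in $[\underline x_\xi(a),\overline x_\xi(a)]$, on which $\varphi_a$ is constant. By (2),
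$$\varphi_a(x_\theta(a))=\varphi_a(x_\xi(a))\ge(1-1/m)\,x_0(a).$$
Every other ad of $\theta_0$ is of one of three kinds: it is in a listed class, it is in $\theta_M$ but not steady, or it is steady and blocked. Each kind contributes at most $\mathrm{OPT}/m$ in $\theta_0$, by the choice of the classes, by (12), and by Lemma 6, respectively. With Lemma 4,
$$\mathrm{RW}(\theta)\ge\Big(1-\frac1m\Big)\Big(1-\frac{10}m\Big)\mathrm{OPT}\ge\Big(1-\frac{11}m\Big)\mathrm{OPT}.$$
This proves Lemma 3, and with it Theorem 4. ∎
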